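# Local Promotion: Private Selection via Local Sensitivity That Is Never Worse Than Permute-and-Flip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private answers to non-numeric queries are usually calibrated to global sensitivity. Local sensitivity can give much better answers, but the known ways of using it can also give worse ones. Farias et al. proved that their shifted local dampening mechanism is $\epsilon$-differentially private and never worse than the exponential mechanism when the sensitivity function is *stable*. This requires the sensitivities to be monotone in the scores. We remove the hypothesis and strengthen the conclusion. For every admissible sensitivity function, our *local promotion mechanism* is $\epsilon$-differentially private and never worse than permute-and-flip with the same $\epsilon$, on every database and at every error threshold. Among $k$ candidates, it returns an element that is certified to be $\ell$ modifications away from optimality with probability at most $k^{O(1)}e^{-\epsilon\ell/5}$. A second version is never worse than the exponential mechanism, has error tails at most $1+1/k$ times those of permute-and-flip, and attains $k^{O(1)}e^{-\epsilon\ell}$. This exponent is twice that of the inverse sensitivity mechanism. We prove that it is optimal and that a polynomial factor in $k$ is necessary.

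**Keywords:** Differential Privacy · Private Selection · Local Sensitivity · Stochastic Dominance

## 1 Introduction

*Differential privacy* [2] allows the holder of a sensitive database to publish results while limiting what they reveal about any individual. For numeric queries, noise can be calibrated to the worst database [2] or, often with far less error, to the neighborhood of the actual one [4].

For non-numeric queries, the standard tools are the *exponential mechanism* [3] and *permute-and-flip* [5], which is never less accurate. Both use global sensitivity. Farias et al. [1] brought local sensitivity to this setting. Their main guarantee is that *shifted local dampening* is private and never worse than the exponential mechanism for stable sensitivity functions. They also report that none of their experimental instances has the monotonicity that stability requires.

The difficulty persists when each candidate simply has its own fixed sensitivity. Antonova et al. [10] found that every mechanism they studied for exploiting such sensitivities is sometimes worse than a uniformly random choice. Moreover, stability does not ensure any gain.

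**Example 1.** Take $\epsilon=1$, global sensitivity $100$, and two elements whose scores differ by $40$. Suppose each score moves by at most $1$ in each of the first $50$ modifications of the database. The worse element then needs at least $20$ modifications to catch up. Yet the exponential mechanism returns it with probability about $0.45$, and permute-and-flip with probability about $0.41$. Shifted local dampening coincides here with the exponential mechanism (Section 3.4). The mechanism of Section 3 returns it with probability about $2\cdot10^{-5}$.

We call the number $20$ in this example the *certified distance* $\ell$ of the element. This paper shows that, for any admissible sensitivity function, output probabilities can decay exponentially in $\ell$ without losing accuracy on any database. For $k$ candidates, the contributions are as follows.

- We give a simple rescoring, *stopped dampening*, with output probabilities at most $e^{-\epsilon\ell/2}$. It is never worse than permute-and-flip for flat or non-decreasing sensitivity functions (Theorem 1).
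- Our main result is the *local promotion mechanism*, which needs only admissibility. It is $\epsilon$-differentially private, is never worse than permute-and-flip, and has output probabilities at most $k^{O(1)}e^{-\epsilon\ell/5}$ (Theorems 2 and 3).
- For each $\gamma\in(0,1]$, a variant attains $(k/\gamma)^{O(1)}e^{-\epsilon\ell}$. It is never worse than the exponential mechanism, and its error tails are at most $1+\gamma$ times those of permute-and-flip (Theorem 3).
- We show that the exponent $\epsilon\ell$ is optimal, that a factor $\Omega(k)$ is needed for bounded $\epsilon$, and that $\ell$ cannot be replaced by the true distance to optimality (Theorem 4).

Section 2 gives definitions, Section 3.4 discusses related work, Section 5 gives two applications, and Section 6 concludes. The proof of Theorem 2 is in the text. The proofs of the lemmas and of the other theorems are in the appendix.

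## 2 Differential Privacy

Databases $x,y\in\mathcal D^n$ are *neighbors* if their Hamming distance is at most $1$. Our privacy and accuracy proofs use only that this relation is symmetric and reflexive. A mechanism $\mathcal M$ with finite range is *$\epsilon$-differentially private*, for $\epsilon>0$, if $\Pr[\mathcal M(x)=r]\le e^\epsilon\Pr[\mathcal M(y)=r]$ for all neighbors $x,y$ and all $r$. We write $a_+=\max(a,0)$, $\inf\emptyset=\infty$ and $e^{-\infty}=0$.

### 2.1 The Non-Numeric Setting

Fix a range $\mathcal R$ with $k\ge2$ elements and a utility function $u:\mathcal D^n\times\mathcal R\to\mathbb R$. The *error* of $\mathcal M$ is $\mathcal E(\mathcal M,x)=u^*-u(x,\mathcal M(x))$, where $u^*=\max_r u(x,r)$.

**Definition 1.** $\mathcal M$ is *never worse* than $\mathcal M'$ if $\Pr[\mathcal E(\mathcal M,x)\ge\alpha]\le\Pr[\mathcal E(\mathcal M',x)\ge\alpha]$ for all $x$ and all $\alpha\ge0$.

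Integrating over $\alpha$ gives the same comparison of expected errors.

### 2.2 Sensitivity Functions

Let $\Delta>0$ be a public bound on $|u(x,r)-u(y,r)|$ over all neighbors $x,y$ and all $r$.

**Definition 2** (Admissibility [1]). A function $\delta(x,t,r)$, defined for integers $t\ge0$, is *admissible* if for all neighbors $x,y$ and all $t,r$,
$$\delta(x,0,r)\ge|u(x,r)-u(y,r)|\qquad\text{and}\qquad \delta(x,t+1,r)\ge\delta(y,t,r).$$

The smallest such function is the element local sensitivity at distance $t$ [1]. Taking $y=x$ shows that $\delta$ is nonnegative and non-decreasing in $t$. The function $\min(\delta,\Delta)$ is also admissible, so **we fix an admissible $\delta\le\Delta$ throughout**.

Following [1], $\delta$ is *non-decreasing* if $u(x,s)\ge u(x,r)$ implies $\delta(x,t,s)\ge\delta(x,t,r)$, and *non-increasing* if it implies the reverse inequality. It is *flat* if it does not depend on $r$. It is *stable* if it is non-decreasing or non-increasing and equals $\Delta$ for $t\ge n$. We assume none of these properties unless we say so.

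### 2.3 Baseline Mechanisms

On a given database, put
$$v_r=\frac{\epsilon\,u(x,r)}{2\Delta},\qquad g_r=\max_s v_s-v_r .$$
The exponential mechanism $M_{EM}$ has probabilities $\pi^{EM}_r\propto e^{v_r}$. Permute-and-flip $M_{PF}$ marks each $r$ independently with probability $e^{-g_r}$ and returns a uniformly random marked element. Call its probabilities $\pi^{PF}_r$.

Both mechanisms are $\epsilon$-differentially private, and $M_{PF}$ is never worse than $M_{EM}$ [3; 5, Theorems 1 and 2]. Also, $M_{PF}$ has the law of $\arg\max_r(v_r+Z_r)$ for independent standard exponential variables $Z_r$ [6, Theorem 5].

**Lemma 1.** *Let $\gamma\in[0,1]$ and $\pi=(1-\gamma)\pi^{PF}+\gamma\pi^{EM}$.*

*(a) $\pi_r\le e^{-g_r}$, and $v_s\ge v_r$ implies $\pi_s\ge\pi_r$.*

*(b) $\pi^{EM}_r\le2\pi^{PF}_r$.*

*(c) If $v$ is an affine function of a real parameter with $|\dot v_s|\le\frac12$ for all $s$, then $\pi_r$ is Lipschitz and, almost everywhere,*
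$$|\dot\pi_r|\le\left(\tfrac12+|\dot v_r|\right)\left(\pi_r-\gamma(\pi_r^{EM})^2\right).$$

## 3 Stopped Dampening Mechanism

### 3.1 Certified Distance

For real $t\ge0$, let $b(x,t,r)=\int_0^t\delta(x,\lfloor z\rfloor,r)\,dz$. At integer $t$, this bounds the change in the score of $r$ under $t$ modifications.

**Definition 3.** The *margin* of $s$ over $r$ and the *certified distance* of $r$ are
$$m(x,s,r)=\inf\{t\ge0:\ u(x,r)+b(x,t,r)\ge u(x,s)-b(x,t,s)\},$$
$$\ell(x,r)=\max_s m(x,s,r).$$

**Lemma 2.** *For all neighbors $x,y$ and all $r,s,s'$:*

*(a) $m(x,s,r)\le m(y,s,r)+1$, and hence $\ell(x,r)\le\ell(y,r)+1$.*

*(b) $m(x,s,r)>0$ implies $u(x,s)>u(x,r)$.*

*(c) $m(x,s',r)\ge\min\{m(x,s',s),m(x,s,r)\}$.*

*(d) $g_r\le\epsilon\,\ell(x,r)$.*

By (b), optimal elements have $\ell=0$. By (a), at least $\ell(x,r)$ modifications are therefore needed to make $r$ optimal.

### 3.2 The Mechanism

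We penalize each element by the sensitivity that it leaves unused up to its certified distance.

**Definition 4.** The *stopped dampening mechanism* $M_{SD}$ is permute-and-flip, with parameters $\epsilon$ and $\Delta$, applied to
$$\tilde u(x,r)=u(x,r)-\int_0^{\ell(x,r)}\big(\Delta-\delta(x,\lfloor t\rfloor,r)\big)\,dt .$$

If $\ell(x,r)=\infty$, then $\delta(x,\cdot,r)=0$ and $\tilde u(x,r)=-\infty$. Such elements are discarded. By Lemma 2(a), neighbors discard the same elements.

**Lemma 3.** *If $x,y$ are neighbors and $\ell(x,r)<\infty$, then $|\tilde u(x,r)-\tilde u(y,r)|\le\Delta$.*

In Example 1, the gap grows from $40$ to $40+20\cdot99=2020$. The worse element is then returned with probability $\frac12e^{-10.1}$.

### 3.3 Privacy and Accuracy Guarantee

**Theorem 1.** *$M_{SD}$ is $\epsilon$-differentially private, and*
$$\Pr[M_{SD}(x)=r]\le\exp\big(-\max\{g_r,\ \epsilon\,\ell(x,r)/2\}\big).$$
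*If $\delta$ is non-decreasing, in particular if it is flat, then $M_{SD}$ is never worse than $M_{PF}$.*

### 3.4 Related Work

**Local dampening.** Admissibility and the sums $b$ are taken from [1], and are close to the ladder functions of Zhang et al. [13]. Local dampening applies to each score the inverse of the odd extension of $b(x,\cdot,r)$. When $\delta=\Delta$ for $t\ge n$, this inverse is affine outside $[-n\Delta,n\Delta]$. Shifted local dampening is therefore the exponential mechanism on the scores $u(x,r)\pm b(x,n,r)$, with the sign given by the direction of the shift. For flat $\delta$ it equals $M_{EM}$. Our score is $\tilde u=u+b(x,\ell,r)-\Delta\ell$, which is their score with the horizon $n$ replaced by $\ell(x,r)$.

**Inverse sensitivity.** Asi and Duchi [7] analyze the exponential mechanism whose loss is the distance to a database on which the output is correct. In [8] they approximate this distance by sums of local sensitivities. Definition 3 applies that idea to pairs of elements. Sampling with weights $e^{-\epsilon\ell/2}$ gives exponential decay in $\ell$, but it can be worse than $M_{EM}$. For $\delta\equiv\Delta$ it is $M_{EM}$ with half the budget.

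**Heterogeneous and smooth sensitivity.** The generalized exponential mechanism [9] divides score differences by sums of two sensitivities, as our margins do for constant $\delta$. It and its variants can be worse than random selection [10]. Selection with smooth sensitivity is studied in [11, 12], and the comparison with earlier mechanisms in [11] holds under additional conditions. We know of no earlier mechanism that exploits arbitrary admissible sensitivities and is never worse than $M_{EM}$.

**Unused budget.** Some outputs of a mechanism cost less privacy than its nominal budget. This observation underlies ex-post privacy [14] and the adaptive sparse vector technique [15], and it is also our starting point in the next section.

## 4 Local Promotion Mechanism

### 4.1 The Redistribution Problem

Without monotonicity, penalizing one element can help a worse one.

**Example 2.** Let three elements have scores $2\eta,\eta,0$ and constant sensitivities $0,0,\Delta$. Stopped dampening discards the middle element and leaves the other scores unchanged. As $\eta\downarrow0$, it returns the worst element with probability tending to $1/2$. For both baselines the limit is $1/3$.

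We will instead start from a baseline distribution and move probability only to better elements. By Lemma 1(c), an element whose score moves by at most $\Delta/2$ uses at most three quarters of the budget. The remaining quarter pays for the transfer.

A transfer from $r$ to $s$ must vanish when $r$ overtakes $s$, so it cannot be private by itself. However, it is added to the probability $\pi_s\ge\pi_r$ that $s$ already holds, and the sum can be private.

### 4.2 Calm Margins

**Definition 5.** Let $\tau(x,r)=\inf\{t\in\mathbb N_0:\delta(x,t,r)>\Delta/2\}$. The *calm margin* and *calm distance* are
$$m^\circ(x,s,r)=\min\{m(x,s,r),\tau(x,s),\tau(x,r)\},\qquad \ell^\circ(x,r)=\max_s m^\circ(x,s,r).$$

The privacy proof interpolates between databases, so we define the transfers for more general inputs. A *configuration* is a pair $(v,\mu)$, with $v\in\mathbb R^{\mathcal R}$ and $\mu_{sr}\in[0,\infty]$, such that
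$$\mu_{sr}>0\ \Rightarrow\ v_s>v_r,\qquad\qquad \mu_{s'r}\ge\min\{\mu_{s's},\mu_{sr}\}.\tag{1}$$
For a configuration, put $\lambda_r=\max_s\mu_{sr}$.

**Lemma 4.**

*(a) For each database $x$, the scaled scores $v$ and $\mu_{sr}=\epsilon\,m^\circ(x,s,r)$ form a configuration. For neighbors, $m^\circ(x,s,r)\le m^\circ(y,s,r)+1$.*

*(b) $\epsilon\,\ell^\circ(x,r)\le\epsilon\,\ell(x,r)\le\epsilon\,\ell^\circ(x,r)+4g_r$.*

*(c) In any configuration, if $\lambda_r>t\ge0$, then some $s$ has $\mu_{sr}>t$ and $\lambda_s\le t$.*

### 4.3 The Mechanism

Fix $\gamma\in[0,1]$, let $\pi=(1-\gamma)\pi^{PF}+\gamma\pi^{EM}$, and set
$$\kappa=\tfrac1{13},\qquad K=5k,\qquad T=13\ln K,\qquad C=(15k)^{39}.$$

**Promotion step.** Given a configuration, element $r$ holds the mass
$$H_r=\min\{\pi_r\varphi_r,\ Ce^{-\lambda_r}\},\qquad\text{where}\quad \varphi_r=\frac{K}{K-1+e^{\kappa(\lambda_r-2T)_+}},$$
and gives away $O_r=\pi_r-H_r$.

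If $\lambda_r\le2T$, then $O_r=0$ because $Ce^{-2T}\ge1$, and we set $F_{rs}=0$ for all $s$. Otherwise $r$ sends to $s$ the mass
$$F_{rs}=O_r\frac{\omega_{rs}}{\Omega_r},\qquad\text{where}\quad \omega_{rs}=\left(e^{\kappa\min\{\mu_{sr},\,2T-\lambda_s\}}-1\right)_+,\quad \Omega_r=\sum_s\omega_{rs}.$$
This is well defined, since Lemma 4(c) with $t=T$ gives
$$\Omega_r\ge K-1\ge4k\qquad\text{whenever }\lambda_r>T.\tag{2}$$
The result is the distribution $p_s=H_s+\sum_rF_{rs}$. We write $p(x)$ for its value on the configuration of the database $x$.

**Trimming step** (only for $\gamma>0$). Let $G=\ln\big((15k)^4/\gamma\big)$ and
$$c_r=Ce^{4G}e^{-\epsilon\ell(x,r)},\qquad a_r=\big(1-\epsilon\,\ell(x,r)\big)_+,\qquad q_r=\frac{a_r}{\sum_s a_s}.$$
An optimal element has $a_s=1$, so the denominator is at least $1$. We cut each $p_r$ down to $c_r$ and share out the removed mass according to $q$:
$$P_r=\min\{p_r,c_r\}+Bq_r,\qquad\text{where}\quad B=\sum_s(p_s-c_s)_+ .$$

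**Definition 6.** The *local promotion mechanism* $M_\gamma$ samples from $p(x)$ if $\gamma=0$, and from $P(x)$ if $\gamma>0$.

**Lemma 5.** *On every database:*

*(a) The promotion step moves mass only to elements of strictly higher score.*

*(b) $p_r\le\min\{ke^{-g_r},\ Ce^{-\epsilon\ell^\circ(x,r)}\}$.*

*(c) For $\gamma>0$, the trimming step also moves mass only to elements of strictly higher score, and $\sum_{r:\,p_r>c_r}p_r\le ke^{-G}$.*

### 4.4 Privacy Guarantee and Implementation

The central lemma says that promotion is private and, for $\gamma>0$, leaves some slack at the nearly optimal elements. Put $\epsilon_0=\min\{\epsilon,1\}$.

**Lemma 6.** *For neighbors $x,y$ and every $s$, we have $p_s(x)\le e^\epsilon p_s(y)$. If $\epsilon\,\ell(x,s)<1$, then*
$$p_s(x)\le e^\epsilon p_s(y)-\frac{\gamma\epsilon_0}{273k^2}.$$

**Theorem 2.** *For every admissible $\delta$, every $\epsilon>0$ and every $\gamma\in[0,1]$, the mechanism $M_\gamma$ is $\epsilon$-differentially private.*

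*Proof.* For $\gamma=0$ this is Lemma 6. Let $\gamma>0$, and fix neighbors $x,y$ and an element $s$. By Lemma 2(a), each $c_r$ changes by a factor of at most $e^\epsilon$ between $x$ and $y$.

*Case 1: $\epsilon\ell(x,s)\ge1$.* Here $q_s(x)=0$, so
$$P_s(x)=\min\{p_s(x),c_s(x)\}\le e^\epsilon\min\{p_s(y),c_s(y)\}\le e^\epsilon P_s(y).$$

*Case 2: $\epsilon\ell(x,s)<1$ and $c_s(y)\le p_s(y)$.* Then $e^\epsilon P_s(y)\ge e^\epsilon c_s(y)\ge c_s(x)\ge1$.

*Case 3: $\epsilon\ell(x,s)<1$ and $c_s(y)>p_s(y)$.* Let $X=\{r:p_r(x)>c_r(x)\}$ and $S=\sum_{r\in X}p_r(x)$. By Lemma 5(c), $B(x)\le S\le ke^{-G}$.

We claim that $B(x)-B(y)\le3\epsilon_0S$. For $\epsilon\ge1$ this follows from $B(x)\le S$. For $\epsilon<1$, Lemma 6 gives
$$B(x)-B(y)\le\sum_{r\in X}\big(p_r(x)-p_r(y)+c_r(y)-c_r(x)\big)\le\big((1-e^{-\epsilon})+(e^\epsilon-1)\big)S\le3\epsilon S.$$

Each $a_r$ changes by at most $\epsilon_0$, and $\sum_r a_r\ge1$ on both databases. Hence $|q_s(x)-q_s(y)|\le(k+1)\epsilon_0$. Since $k+4\le 3k$, we obtain
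$$B(x)q_s(x)-B(y)q_s(y)\le(k+4)\epsilon_0S\le3k^2e^{-G}\epsilon_0\le\frac{\gamma\epsilon_0}{273k^2}.$$
The second part of Lemma 6 now gives
$$P_s(x)\le p_s(x)+B(x)q_s(x)\le e^\epsilon p_s(y)+B(y)q_s(y)\le e^\epsilon P_s(y).\qquad\square$$

The mechanism evaluates $u$ and $\delta$ only on the input database. Suppose that $\delta$ is constant in $t$ for $t\ge n$, as the element local sensitivity is. Then $k(n+1)$ evaluations of $\delta$ suffice. Each margin is found by binary search in the prefix sums $b$, and $\pi^{PF}$ can be computed in $O(k^2)$ operations [5, Appendix E]. The total is $O(kn+k^2\log(2n))$ operations on real numbers.

### 4.5 Accuracy Analysis

**Theorem 3.** *Let $\delta$ be any admissible function and let $\gamma\in[0,1]$. For all $x$ and $\alpha\ge0$,*
$$\Pr[\mathcal E(M_\gamma,x)\ge\alpha]\le\min\Big\{\Pr[\mathcal E(M_{EM},x)\ge\alpha],\ (1+\gamma)\Pr[\mathcal E(M_{PF},x)\ge\alpha]\Big\}.\tag{3}$$
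*In particular, every $M_\gamma$ is never worse than $M_{EM}$, and $M_0$ is never worse than $M_{PF}$. Moreover, for every $r$,*
$$\Pr[M_\gamma(x)=r]\le\min\Big\{(15k)^{9}e^{-\epsilon\ell(x,r)/5},\ (15k)^{39}e^{-\epsilon\ell^\circ(x,r)}\Big\},\tag{4}$$
*and, if $\gamma>0$,*
$$\Pr[M_\gamma(x)=r]\le(15k)^{55}\gamma^{-4}e^{-\epsilon\ell(x,r)}.\tag{5}$$

If all sensitivities stay at most $\Delta/2$ at distances below $\ell(x,r)$, then $\ell^\circ(x,r)=\ell(x,r)$. In that case $M_0$ also has the full exponent $\epsilon\ell$.

A union bound over the elements with $\ell>t$ turns these estimates into error bounds in terms of local sensitivity.

**Corollary 1.** *Let $r^*$ be optimal and let $\beta\in(0,1)$. With probability at least $1-\beta$, the output $\hat r$ has error at most $b(x,t,r^*)+b(x,t,\hat r)$, where*

- *$t=\frac2\epsilon\ln\frac k\beta$ for $M_{SD}$;*
- *$t=\frac5\epsilon\big(10\ln(15k)+\ln\frac1\beta\big)$ for $M_0$;*
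- *$t=\frac1\epsilon\big(60\ln(15k)+\ln\frac1\beta\big)$ for $M_{1/k}$.*

The powers of $k$ have not been optimized. For flat or non-decreasing $\delta$ and moderate $\beta$, the bound for $M_{SD}$ is the best of the three.

### 4.6 Optimality

The following lower bounds use the standard group privacy argument, as in [7, 16]. A *problem* consists of a database space, a utility function and an admissible $\delta$. Call a mechanism *safe* for a problem if it is $\epsilon$-differentially private and never worse than $M_{EM}$.

**Theorem 4.**

*(a) Choose any scores $u_r$ and any non-decreasing sequences $\delta_r(t)\in(0,\Delta]$. There are a problem and a database $x$, with $u(x,r)=u_r$ and $\delta(x,t,r)=\delta_r(t)$, such that every safe $\mathcal M$ satisfies*
$$\Pr[\mathcal M(x)=r]\ge\tfrac1k\,e^{-\epsilon(\ell(x,r)+1)}\qquad\text{for all }r.$$

*(b) For every $k$ and $\epsilon$ there is a problem with the following property. If a safe $\mathcal M$ satisfies $\Pr[\mathcal M(x)=r]\le Ae^{-\epsilon\ell(x,r)}$ for all $x,r$, then $A\ge ke^{-2\epsilon}/4$.*

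*(c) For $\epsilon<\ln2$ there is a problem with $k=3$ and an element that is optimal on no database, but that every safe mechanism returns with probability at least $(2-e^\epsilon)/3$.*

By (a), for every positive sensitivity profile, bound (5) is within a factor $e^\epsilon(k/\gamma)^{O(1)}$ of the best guarantee that can be stated in terms of that profile. This holds for all outputs at once. By (c), no safe mechanism has such a bound with the true distance to optimality in place of $\ell$.

## 5 Applications

### 5.1 Heterogeneous Sensitivities

Suppose that element $r$ has its own global sensitivity $\Delta_r$, as in [9, 10], and let $\Delta=\max_r\Delta_r$. The function $\delta(x,t,r)=\Delta_r$ is admissible. Hence $M_0$ is never worse than report-noisy-max with exponential noise, however scores and sensitivities are correlated. With probability at least $1-\beta$, its error is also
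$$O\big((\Delta_{r^*}+\Delta_{\hat r})\log(k/\beta)/\epsilon\big).$$
So the losses against report-noisy-max found in [10] are avoidable.

### 5.2 Influential Node Analysis

Consider selecting a node of largest egocentric betweenness centrality under edge privacy. Farias et al. [1] prove that
$$\max\{(d_r+t)(d_r+t-1)/4,\ d_r+t\}$$
is admissible, where $d_r$ is the degree of node $r$. They observe that it is not monotonic, so their comparison with $M_{EM}$ does not apply.

Theorem 3 does apply, and $M_0$ is never worse than either baseline on any graph. Let $t$ be the larger of $4$ and the value for $M_0$ in Corollary 1. With probability at least $1-\beta$, the error is at most
$$\tfrac t4\big((d_{r^*}+t)^2+(d_{\hat r}+t)^2\big).$$
This bound depends on two actual degrees and not on the public degree bound.

## 6 Conclusion

Every admissible sensitivity function can be used for private selection at no cost in privacy or in accuracy relative to the global sensitivity baselines. No monotonicity is needed, the baseline can be permute-and-flip, and the optimal exponent is compatible with never losing to the exponential mechanism.

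Two questions remain open. The first is whether the exponent $\epsilon\ell$ can be attained for all admissible $\delta$ while being exactly never worse than permute-and-flip. We obtain either the exponent $\epsilon\ell/5$ or an extra factor $1+\gamma$. The second is the correct power of $k$, which lies between $1$ and $55$ for fixed $\gamma>0$. A much smaller power than ours would be needed to make local promotion practical.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $w_r=e^{-g_r}$ and $W=\sum_rw_r\ge1$, so that $\pi^{EM}_r=w_r/W$.

(a) Both baselines return $r$ with probability at most $w_r$. Monotonicity is clear for $\pi^{EM}$. For $\pi^{PF}$, suppose $v_s\ge v_r$. Exchanging $Z_r$ and $Z_s$ turns an outcome in which $r$ wins into one in which $s$ wins.

(b) Let $N$ count the marked elements other than $r$. By Jensen's inequality,
$$\pi^{PF}_r=w_r\,\mathbb E\frac1{1+N}\ge\frac{w_r}{1+W}\ge\frac{w_r}{2W}.$$

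(c) Conditioning on the other noise variables gives
$$\pi_r^{PF}=\mathbb E\min\Big\{1,\ \exp\Big(v_r-\max_{s\ne r}(v_s+Z_s)\Big)\Big\}.$$
So $\ln\pi^{PF}_r$ is Lipschitz with constant $\frac12+|\dot v_r|$. Also
$$\dot\pi^{EM}_r=\pi^{EM}_r\sum_{s\ne r}\pi^{EM}_s(\dot v_r-\dot v_s),$$
which has absolute value at most $(\frac12+|\dot v_r|)\pi^{EM}_r(1-\pi^{EM}_r)$. Combine the two bounds with weights $1-\gamma$ and $\gamma$. $\square$

### A.2 Proof of Lemma 2

Write $U_r^x(t)=u(x,r)+b(x,t,r)$ and $L_r^x(t)=u(x,r)-b(x,t,r)$. These functions are continuous and monotone, so for $t\ge0$,
$$m(x,s,r)>t\iff U^x_r(t)<L^x_s(t).\tag{6}$$

(a) Admissibility gives $b(x,t+1,r)\ge|u(x,r)-u(y,r)|+b(y,t,r)$. Thus $U_r^x(t+1)\ge U^y_r(t)$ and $L^x_s(t+1)\le L^y_s(t)$, which proves the claim.

(b) This is (6) at $t=0$.

(c) If both margins on the right exceed $t$, then $U^x_r(t)<L^x_s(t)\le U^x_s(t)<L^x_{s'}(t)$.

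(d) Let $s$ be optimal and let $t=\ell(x,r)<\infty$. Then $u^*-u(x,r)\le b(x,t,r)+b(x,t,s)\le2\Delta t$. $\square$

### A.3 Proof of Lemma 3

Let $J(x,r)=u(x,r)-\tilde u(x,r)$ be the penalty. Its integrand is nonnegative and $\ell(x,r)\le\ell(y,r)+1$. Therefore
$$\begin{aligned}J(x,r)&\le\Delta-\delta(x,0,r)+\int_0^{\ell(y,r)}\big(\Delta-\delta(x,\lfloor t\rfloor+1,r)\big)\,dt\\&\le\Delta-|u(x,r)-u(y,r)|+J(y,r).\end{aligned}$$
By symmetry, $|J(x,r)-J(y,r)|+|u(x,r)-u(y,r)|\le\Delta$. $\square$

### A.4 Proof of Theorem 1

Privacy follows from Lemma 3 and the privacy of permute-and-flip.

Penalties are nonnegative and vanish at optimal elements, so $\max_r\tilde u(x,r)=u^*$. Suppose $0<\ell=\ell(x,r)<\infty$, and let $s$ attain the maximum defining $\ell$. By continuity, $U^x_r(\ell)=L^x_s(\ell)\le u^*$. Hence
$$\tilde u(x,r)=U^x_r(\ell)-\Delta\ell\le u^*-\Delta\ell.$$
We also have $\tilde u\le u$. Lemma 1(a), applied to $\tilde u$, gives the probability bound. The cases $\ell=0$ and $\ell=\infty$ are immediate.

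Now let $\delta$ be non-decreasing, and suppose $u(x,s)\ge u(x,r)$. Then $U^x_s\ge U^x_r$, so $\ell(x,s)\le\ell(x,r)$. The integrand of the penalty is also no larger for $s$, so $J(x,s)\le J(x,r)$.

Run report-noisy-max on $u$ and on $\tilde u$ with the same noise. Almost surely, if the winners differ, the winner for $\tilde u$ has the strictly smaller penalty. By the previous paragraph it has the strictly larger score $u$. $\square$

### A.5 Proof of Lemma 4

(a) Both conditions in (1) follow from Lemma 2(b,c) and the definition of $m^\circ$. Admissibility gives $\tau(x,r)\le\tau(y,r)+1$. Together with Lemma 2(a), this proves the bound for neighbors.

(b) The first inequality is clear. For the second, suppose $m^\circ=m^\circ(x,s,r)<t<m(x,s,r)$. Then $m^\circ$ equals $\tau(x,r)$ or $\tau(x,s)$, so one of the two sensitivities exceeds $\Delta/2$ from time $m^\circ$ on. By (6),
$$u^*-u(x,r)>b(x,t,r)+b(x,t,s)\ge(t-m^\circ)\Delta/2 .$$
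Thus $\epsilon t\le\epsilon m^\circ+4g_r$. Let $t$ increase to $m(x,s,r)$ and maximize over $s$.

(c) Among the elements with $\mu_{sr}>t$, choose $s$ with the largest $v_s$. If $\mu_{s's}>t$ for some $s'$, then (1) gives $\mu_{s'r}>t$ and $v_{s'}>v_s$. This contradicts the choice of $s$. $\square$

### A.6 Proof of Lemma 5

In any configuration, the definitions and Lemma 1(a) give
$$F_{rs}>0\ \Longrightarrow\ \lambda_r>2T>\lambda_s,\quad\mu_{sr}>0,\quad v_s>v_r,\quad F_{rs}\le\pi_r\le\pi_s.\tag{7}$$
This proves (a), and shows that $p_s\le k\pi_s\le ke^{-g_s}$.

If $\lambda_s\ge2T$, then $s$ receives nothing and $p_s=H_s\le Ce^{-\lambda_s}$. Otherwise $Ce^{-\lambda_s}\ge1$. Since $\lambda_s=\epsilon\ell^\circ(x,s)$, this proves (b).

For (c), suppose $p_r>c_r$. By (b) and Lemma 4(b), both distances of $r$ are finite and
$$4G<\epsilon\,\ell(x,r)-\epsilon\,\ell^\circ(x,r)\le4g_r .$$
So $g_r>G>1$. An element $s$ with $q_s>0$ has $g_s<1$ by Lemma 2(d), so its score is higher than that of $r$. Finally, (a) gives
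$$\sum_{r:\,g_r>G}p_r\le\sum_{r:\,g_r>G}\pi_r\le ke^{-G}.\qquad\square$$

### A.7 Proof of Lemma 6

We join the configurations of $x$ and $y$ by a path and bound the derivative of $p_s$ along it.

**Step 1: the path.** For $\theta\in[0,\epsilon]$, let $v(\theta)$ move affinely from the scaled scores of $x$ to those of $y$. Its speeds are
$$\rho_r=|\dot v_r|=\frac{|u(x,r)-u(y,r)|}{2\Delta}\le\frac12 .$$
Call $r$ *slow* if $\rho_r\le\frac14$. If $r$ and $s$ are both slow, put
$$\nu_{sr}(\theta)=\inf\{t\ge0:\ v_r(\theta)+\rho_rt\ge v_s(\theta)-\rho_st\}.$$
Otherwise put $\nu_{sr}=0$. Define
$$\mu_{sr}(\theta)=\min\big\{\epsilon\,m^\circ(x,s,r)+\theta,\ \ \epsilon\,m^\circ(y,s,r)+\epsilon-\theta,\ \ \nu_{sr}(\theta)\big\}.$$

This path has three properties.

(i) *Each $(v(\theta),\mu(\theta))$ is a configuration, and $\mu_{sr}(\theta)>0$ implies that $r$ and $s$ are slow.* Indeed, $\nu_{sr}>0$ forces both elements to be slow and $v_s>v_r$. Each of the three terms in the minimum satisfies the second condition in (1). For the first two this is Lemma 4(a), and for $\nu$ it is the argument of Lemma 2(c). The condition is preserved by taking minima.

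(ii) *Each $\mu_{sr}$, and hence each $\lambda_r$, is either $1$-Lipschitz or identically infinite.* Indeed, $\nu_{sr}$ is either constant or equal to $(v_s-v_r)_+/(\rho_s+\rho_r)$.

(iii) *The endpoints are the configurations of $x$ and $y$.* By symmetry it suffices to consider $\theta=0$. The second term is at least the first, by Lemma 4(a). If $r$ or $s$ is not slow, its value of $\delta(x,0,\cdot)$ exceeds $\Delta/2$, so $m^\circ(x,s,r)=0$. If both are slow, the inequalities $b(x,t,j)\ge2\Delta\rho_jt$ for $j=r,s$ give $\epsilon\,m(x,s,r)\le\nu_{sr}(0)$. In either case the first term is the minimum.

Apply the promotion step along the path. By (ii), (2) and Lemma 1(c), all $H_r$, $O_r$ and $F_{rs}$ are Lipschitz in $\theta$. For $F_{rs}$, note that it vanishes on $\{\lambda_r<2T\}$ and equals $O_r\omega_{rs}/\Omega_r$ on $\{\lambda_r>T\}$, and these open sets cover the path.

All derivative bounds below hold almost everywhere. We use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they agree.

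**Step 2: the mass held and given away.** Suppose $\lambda_r>2T$. Then $r$ is slow by (i), so $|\dot\pi_r|\le\frac34\pi_r$. We claim that
$$|\dot H_r|\le H_r,\qquad\qquad|\dot O_r|\le\left(\tfrac34+\kappa\right)O_r+\frac{\kappa\pi_r}{K}.\tag{8}$$
If $\lambda_r\equiv\infty$, then $H_r=0$ and $O_r=\pi_r$, so (8) holds. Otherwise put $z=e^{\kappa(\lambda_r-2T)}>1$ and consider the two branches of $H_r$.

*Case $H_r=\pi_r\varphi_r$.* We have $|\dot\varphi_r|\le\kappa\varphi_r\,z/(K-1+z)$. The factor $z/(K-1+z)$ is at most $1$, and also at most $1-\varphi_r+1/K$. The first estimate gives $|\dot H_r|\le(\frac34+\kappa)H_r\le H_r$. The second, with $O_r=\pi_r(1-\varphi_r)$, gives the bound on $\dot O_r$.

*Case $H_r=Ce^{-\lambda_r}$.* Here $|\dot H_r|\le H_r$ by (ii). Since $H_r\le1$, we have $\lambda_r\ge\ln C$, which gives $z\ge27K$. As $H_r\le\pi_r\varphi_r$,
$$\frac{H_r}{O_r}\le\frac{\varphi_r}{1-\varphi_r}=\frac K{z-1}\le\frac1{26}.$$
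Therefore
$$|\dot O_r|\le\tfrac34\pi_r+H_r=\tfrac34O_r+\tfrac74H_r\le\left(\tfrac34+\kappa\right)O_r .$$

**Step 3: the transfers.** Where $F_{rs}=0$, its derivative vanishes. Suppose $F_{rs}>0$, and put $Q=\omega_{rs}/\Omega_r$. For every $j$, property (ii) gives $|\dot\omega_{rj}|\le\kappa(\omega_{rj}+1)$. By (2),
$$|\dot\Omega_r|\le\kappa(\Omega_r+k)\le\tfrac54\kappa\,\Omega_r,\qquad\text{and so}\qquad|\dot Q|\le\tfrac94\kappa Q+\frac\kappa{4k}.$$
Combining this with (8) and (7), and using $\kappa=1/13$ and $K=5k$, we get
$$|\dot F_{rs}|\le\left(\tfrac34+\tfrac{13}4\kappa\right)F_{rs}+\kappa\pi_r\left(\frac1{5k}+\frac1{4k}\right)\le F_{rs}+\frac{\pi_s}{26k}.\tag{9}$$

**Step 4: the total.** At a given $\theta$, there are three possibilities for $s$.

- If $\lambda_s>2T$, then $s$ receives nothing, and (8) gives $|\dot p_s|\le p_s$.
- If $\lambda_s\le2T$ and $s$ receives nothing, then $p_s=\pi_s$. Lemma 1(c) gives $|\dot p_s|\le p_s-\gamma(\pi^{EM}_s)^2$.
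- If some $F_{rs}>0$, then $s$ is slow and $H_s=\pi_s$. By (9),
$$|\dot p_s|\le\tfrac34\pi_s+\sum_rF_{rs}+\frac{\pi_s}{26}\le p_s-\frac{\pi_s}5 .$$

Thus $p_s+\dot p_s\ge0$ almost everywhere. So $e^\theta p_s(\theta)$ is non-decreasing, and $p_s(x)\le e^\epsilon p_s(y)$.

Since $\pi_s\ge\gamma(\pi^{EM}_s)^2$, the last two cases also show that
$$p_s+\dot p_s\ge\gamma(\pi^{EM}_s)^2/5\qquad\text{where }\lambda_s\le2T.$$
Suppose now that $\epsilon\ell(x,s)<1$. At $\theta=0$, both $\lambda_s$ and $g_s$ are below $1$, by Lemmas 4(b) and 2(d). Both are $1$-Lipschitz. Hence on $[0,\epsilon_0]$ we have $\lambda_s\le2<2T$ and $\pi^{EM}_s\ge e^{-2}/k$. It follows that
$$e^\epsilon p_s(y)-p_s(x)=\int_0^\epsilon e^\theta(p_s+\dot p_s)\,d\theta\ge\frac{\gamma\epsilon_0}{5e^4k^2}\ge\frac{\gamma\epsilon_0}{273k^2}.\qquad\square$$

### A.8 Proof of Theorem 3

By Lemma 5(a,c), each error tail of $M_\gamma$ is at most the corresponding tail of $\pi=(1-\gamma)\pi^{PF}+\gamma\pi^{EM}$. That tail is at most the tail of $M_{EM}$, because $M_{PF}$ is never worse than $M_{EM}$. By Lemma 1(b), it is also at most $1+\gamma$ times the tail of $M_{PF}$. This proves (3).

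If $\epsilon\ell(x,r)<1$, the right sides of (4) and (5) exceed $1$. Otherwise $q_r=0$, so $\Pr[M_\gamma(x)=r]$ is at most $p_r$, and at most $c_r$ when $\gamma>0$. The bound by $c_r$ is (5).

The second bound in (4) is Lemma 5(b). For the first, Lemmas 5(b) and 4(b) give
$$p_r\le\big(ke^{-g_r}\big)^{4/5}\big(Ce^{-\epsilon\ell^\circ(x,r)}\big)^{1/5}\le(15k)^{43/5}e^{-\epsilon\ell(x,r)/5}.\qquad\square$$

### A.9 Proof of Theorem 4

The exponential mechanism gives a unique best element probability at least $1/k$, and a unique worst element probability at most $1/k$. By Definition 1, every safe mechanism does the same. Below, $|y|$ is the number of ones in a binary database $y$.

(a) The prescribed data determine $\ell(x,r)$, which is finite. Choose an integer $N>\max_r\ell(x,r)$. Let a database consist of $k$ blocks of $N$ bits, one block for each element, and let $x$ be all zeros. Let $z_r(y)$ be the number of ones in block $r$ minus the number outside it. Define
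$$u(y,r)=u_r+\operatorname{sgn}(z_r(y))\sum_{j=0}^{|z_r(y)|-1}\delta_r(j),\qquad\delta(y,t,r)=\delta_r(t+|y|).$$
Flipping one bit of $y$ changes $z_r$ by one, so it changes $u(y,r)$ by at most $\delta_r(|z_r(y)|)\le\delta_r(|y|)$. It also changes $|y|$ by one. Hence $\delta$ is admissible.

Fix $r$. Let $y$ have $t=\lfloor\ell(x,r)\rfloor+1\le N$ ones, all in block $r$. Then $u(y,r)=U^x_r(t)$, and $u(y,s)=L^x_s(t)$ for $s\ne r$. Since $t>\ell(x,r)$ and the sensitivities are positive, $r$ is the unique best element of $y$. Applying privacy $t$ times gives $\Pr[\mathcal M(x)=r]\ge e^{-\epsilon t}/k$.

(b) Let $t=\lfloor\ln(k/2)/\epsilon\rfloor$. Take binary databases of length $t+1$, with $\Delta=1$ and $\mathcal R=\{1,\dots,k\}$. Set $u(y,1)=|y|$, $u(y,2)=1$, and $u(y,r)=\frac12$ for $r>2$. Let $\delta$ be $1$ for element $1$ and $0$ for the others.

Elements $r>2$ have $\ell=\infty$, so $\mathcal M$ never returns them. Element $1$ is the unique worst element of the zero database. On a database $x$ with $|x|=t$, it therefore has probability at most $e^{\epsilon t}/k\le\frac12$. So element $2$ has probability at least $\frac12$ on $x$. Since $\ell(x,2)\ge t-1$,
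$$A\ge\tfrac12e^{\epsilon(t-1)}\ge ke^{-2\epsilon}/4 .$$

(c) Let there be just two databases $x$ and $y$, which are neighbors, with scores $(2,1,0)$ and $(0,1,2)$. The middle element is never optimal. On $x$, the third element has probability at most $\frac13$. The first element has probability at most $\frac13$ on $y$, hence at most $e^\epsilon/3$ on $x$. The middle element therefore has probability at least $(2-e^\epsilon)/3$ on $x$, and by symmetry on $y$. $\square$
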